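\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\fm}{\mathfrak{m}}

\title{On the limits of tuning the minimum contrast method for multivariate spatial point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum contrast estimator of Zhu, Yang, Jun and Cook for an $m$-variate point process depends on a range, a matrix of powers, and one weight function shared by all entries of the $K$-function matrix. We determine how much accuracy the best choice of these controls can guarantee. We consider stationary models with known intensities and positively dependent pair counts, in which each pair correlation function is radial, involves at most one of the $p$ parameters, and has a nonnegative, nonincreasing score. If the $l$th parameter enters $N_l$ distinct entries, its asymptotic variance can be brought within a factor $pN_l+\varepsilon$ of that of second-order composite likelihood, simultaneously for all $l$. We construct log-Gaussian Cox processes, with finitely many exponential covariance components, which show that these factors are sharp. In particular, for one-parameter models of this class, the worst-case relative efficiency of the optimally tuned estimator is exactly $2/\{m(m+1)\}$. It is zero if the weight function is held constant, and one if every entry has its own weight function.
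\end{abstract}

\section{Introduction}

Patterns of events of several types are commonly described by Cox models, such as the log-Gaussian Cox process \citep[LGCP;][]{msw98}. Since their likelihoods are intractable, these models are usually fitted through their second-order structure. The two standard tools are the minimum contrast (MC) method \citep{dig03,gs07,bl17} and second-order composite likelihood \citep[CL;][]{gua06,waa07,jal15}.

\citet{zyjc} developed the MC method for $m$ types. Let $Q_{ij}$ be the cross $K$-function multiplied by the two intensities, and let $\widehat Q_{ij}$ be its empirical version. Their estimator minimizes
\begin{equation}\label{eq:U}
U_n(\btheta)=\sum_{i,j=1}^m\int_0^R w(h)\bigl\{Q_{ij}(h;\btheta)^{c_{ij}}-\widehat Q_{ij}(h)^{c_{ij}}\bigr\}^2dh .
\end{equation}
The controls are a bounded weight $w\ge0$, a symmetric matrix $C=[c_{ij}]$ of positive powers, and a range $R$. They prove asymptotic normality and select $(C,R)$ by minimizing the determinant of the asymptotic covariance matrix. Their rule takes $w\equiv1$, although they note that $w$ could be selected too. They compare MC with CL by simulation and leave open a theoretical account of the relative efficiency.

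Earlier work suggests that tuning might remove any disadvantage of MC. For independent observations and one parameter, a suitably weighted Cram\'er--von Mises distance gives an efficient estimator \citep{boo81,pdw81}. For point processes, MC and CL both correspond to second-order estimating functions \citep{lpw21}, and \citet{den17} characterized the optimal function of this kind. Direct comparisons of the two methods have been numerical \citep{dp12}. These results do not address the constraint that is specific to (\ref{eq:U}): one function $w$ has to serve $N=m(m+1)/2$ distinct entries. We know of no earlier sharp bound on the cost of this constraint.

In this article we find the cost exactly, for models with known intensities and positively dependent pair counts, in which each entry involves at most one parameter and has a nonnegative, nonincreasing score. Suppose that the $l$th of the $p$ parameters enters $N_l$ entries. First, we show that some choice of $(w,C,R)$ brings the variance of every parameter within a factor $pN_l+\varepsilon$ of that of CL. Second, we construct LGCPs for which no choice does appreciably better, even if each entry also receives its own range and multiplicative constant. For one parameter, the worst-case efficiency is thus $1$ for one type, $1/3$ for two types and $1/15$ for five. Third, in the same examples the loss with $w\equiv1$ is arbitrarily large.

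Section \ref{sec:joint} recalls the covariance structure of pair counts, and Section \ref{sec:MC} puts MC and CL in a common form. The main results are in Section \ref{sec:main}. Section \ref{sec:practice} describes two ways to limit the loss, and Section \ref{sec:example} constructs the extremal LGCP. Proofs are collected in the Appendix.

\section{Joint intensities and pair counts}\label{sec:joint}

Let $\underline X=(X_1,\dots,X_m)$ be a simple stationary point process on $\mathbb R^d$. We regard it as one process of points $\xi=(\bm x,i)$ and write $\lambda_k$ for its $k$th-order joint intensity. As in \citet[Section 4.1]{zyjc}, the reduced cumulant intensities of orders two to four are absolutely integrable, and the sampling windows $D_n$ form a convex averaging sequence. We assume throughout that the intensities $\lambda^{(i)}$ are known and that
\[
\lambda_2\{(\bm x,i),(\bm y,j)\}=\lambda^{(i)}\lambda^{(j)}g_{ij}(\|\bm x-\bm y\|;\btheta),\qquad \btheta\in\Theta\subset\mathbb R^p,
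\]
where $g_{ij}>0$, and $g_{ij}$ and $\nabla_{\btheta}g_{ij}$ are continuous. When $\btheta$ is omitted, it equals the true value $\btheta_0$.

An \emph{entry} is an unordered pair $a=\{i,j\}$, with $i=j$ allowed. Put $n_a=1$ if $i=j$ and $n_a=2$ otherwise. Let $\phi_{a,h}(\xi,\xi')$ equal $1/n_a$ if the two points have the types in $a$ and lie within distance $h$, and zero otherwise. Then
\[
Q_a(h;\btheta)=\lambda^{(i)}\lambda^{(j)}\int_{\|\bm u\|\le h}g_a(\|\bm u\|;\btheta)\,d\bm u,\qquad
\widehat Q_a(h)=\frac1{|D_n|}\sum_{\xi\ne\xi'}\phi_{a,h}(\xi,\xi'),
\]
where the sum is over observed points. We omit edge corrections, which remove the bias without changing the limiting covariance \citep[Appendix A]{zyjc}. By Campbell's formula, $|D_n|\,\mathrm{Cov}\{\widehat Q_a(s),\widehat Q_b(h)\}$ converges to
\begin{equation}\label{eq:sigma}
\sigma_{ab}(s,h)=\frac2{n_a}\one_{\{a=b\}}Q_a(s\wedge h)+\sigma^{(3)}_{ab}(s,h)+\sigma^{(4)}_{ab}(s,h),
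\end{equation}
where, integrating over locations in $D_n$ and summing over types,
\begin{align*}
\sigma^{(3)}_{ab}(s,h)&=\lim_n\frac4{|D_n|}\int\phi_{a,s}(\xi_1,\xi_2)\phi_{b,h}(\xi_1,\xi_3)\lambda_3(\xi_1,\xi_2,\xi_3),\\
\sigma^{(4)}_{ab}(s,h)&=\lim_n\frac1{|D_n|}\int\phi_{a,s}(\xi_1,\xi_2)\phi_{b,h}(\xi_3,\xi_4)
\{\lambda_4(\xi_1,\dots,\xi_4)-\lambda_2(\xi_1,\xi_2)\lambda_2(\xi_3,\xi_4)\}.
\end{align*}
The cumulant condition makes these limits finite and continuous in $(s,h)$; compare \citet[Appendix B]{zyjc}.

\section{Minimum contrast and composite likelihood}\label{sec:MC}

\subsection{A common form for the estimators}

\begin{defin}[Block model]
Let $\cA_1,\dots,\cA_p$ be disjoint nonempty sets of entries, with sizes $N_1,\dots,N_p$ and union $\cA$. In a block model, $g_a$ depends only on $\theta_l$ if $a\in\cA_l$, and does not depend on $\btheta$ if $a\notin\cA$. For $a\in\cA_l$ we require $\dot Q_a(h):=\partial Q_a(h)/\partial\theta_l>0$ for all $h>0$, and we call $\psi_a=\partial\log g_a/\partial\theta_l$ the score of the entry.
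\end{defin}

Let $\mu=(\mu_a)_{a\in\cA}$ be nonnegative measures on $(0,\infty)$ with bounded supports. The estimating equations
\begin{equation}\label{eq:ee}
\sum_{a\in\cA_l}n_a\int\{\widehat Q_a(h)-Q_a(h;\btheta)\}\,\mu_a(dh)=0,\qquad l=1,\dots,p,
\end{equation}
have the sandwich covariance matrix $\Sigma(\mu)=[S_{kl}/(B_kB_l)]_{k,l=1}^p$, where
\begin{equation}\label{eq:BS}
B_l=\sum_{a\in\cA_l}n_a\int\dot Q_a\,d\mu_a,\qquad
S_{kl}=\sum_{a\in\cA_k}\sum_{b\in\cA_l}n_an_b\iint\sigma_{ab}\,d\mu_a\,d\mu_b .
\end{equation}
We consider only families $\mu$ for which these integrals converge absolutely and every $B_l$ is positive. All our results are statements about $\Sigma(\mu)$.

The asymptotic covariance matrix of the minimizer of (\ref{eq:U}), given in Theorem 4.2 of \citet{zyjc} and used in their selection rule, is $\Sigma(\mu)$ with
\begin{equation}\label{eq:MC}
\mu_a(dh)=c_a^2\,\one_{\{h\le R\}}\,w(h)\,Q_a(h)^{2c_a-2}\,\dot Q_a(h)\,dh .
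\end{equation}
Our lower bound covers a larger class. We say that $\mu$ has a \emph{shared weight} if
\begin{equation}\label{eq:shared}
\mu_a(dh)=\alpha_a\,\one_{J_a}(h)\,w(h)\,Q_a(h)^{2c_a-2}\,\dot Q_a(h)\,dh
\end{equation}
for some measurable $w\ge0$, constants $\alpha_a\ge0$, real powers $c_a$ and bounded intervals $J_a$.

\subsection{Kernels and composite likelihood}

In (\ref{eq:ee}), a pair of points at distance $r$ contributes through the nonincreasing kernel $f_a(r)=\mu_a([r,\infty))$. The second-order CL of \citet{waa07} with range $R$, summed over pairs of types, uses the kernels $\psi_a\one_{[0,R]}$. If the scores are nonnegative and nonincreasing, its covariance matrix is therefore $\Sigma^{\CL}=\Sigma(\mu^{\CL})$, where $\mu^{\CL}_a=-d(\psi_a\one_{[0,R]})$. The corresponding weight $-d\psi_a/\dot Q_a$ is the analogue of the efficient weights of \citet{boo81} and \citet{pdw81}. In general it differs from entry to entry.

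Put $t_a=n_aQ_a$, and let $\langle\cdot,\cdot\rangle_a$ and $\|\cdot\|_a$ denote the inner product and norm of $L^2(dt_a)$. When both norms below are finite, we measure how well $\mu$ uses entry $a$ by
\[
e_a(\mu)=\frac{\langle f_a,\psi_a\rangle_a^2}{\|f_a\|_a^2\,\|\psi_a\|_a^2}\in[0,1],
\]
with $e_a(\mu)=0$ if $\mu_a=0$.

\section{Sampling properties of the optimally tuned estimator}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Positively dependent pair counts]\label{as:pos}
The kernels $\sigma^{(4)}_{ab}$ are pointwise nonnegative.
\end{assumption}

\begin{assumption}[Monotone scores]\label{as:mon}
For each $a\in\cA$, the score $\psi_a$ is nonnegative and nonincreasing, and $\|\psi_a\|_a<\infty$.
\end{assumption}

For an LGCP with latent cross-covariances $\Gamma_{ij}$ we have $g_{ij}=\exp\Gamma_{ij}$, and $\lambda_k$ is the product of the $k$ intensities and all pairwise factors $g$ \citep{msw98}. Hence Assumption \ref{as:pos} holds at every intensity if all $\Gamma_{ij}\ge0$. For instance, the positively correlated bivariate LGCP of \citet[Section 6.1]{zyjc} satisfies both assumptions when the unknown is the variance of the common field ($p=1$, $N_1=3$). It also does so when the unknowns are the two type-specific variances ($p=2$, $N_1=N_2=1$).

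\subsection{Asymptotic results}

The first theorem gives what tuning can always achieve. Under Assumption \ref{as:mon}, it applies in particular to $\mu^*=\mu^{\CL}$ with any range.

\begin{theorem}\label{thm:upper}
Consider a block model that satisfies Assumption \ref{as:pos}. For every family $\mu^*$ and every $\varepsilon>0$, there are a bounded weight $w$ vanishing near zero, positive powers $C$ and a range $R$ such that the family (\ref{eq:MC}) satisfies
\begin{equation}\label{eq:upper}
\Sigma_{ll}(\mu)\le(1+\varepsilon)\,pN_l\,\Sigma_{ll}(\mu^*),\qquad l=1,\dots,p .
\end{equation}
Consequently, $\inf_{w,C,R}\det\Sigma(\mu)\le p^p\prod_{l=1}^pN_l\Sigma_{ll}(\mu^*)$.
\end{theorem}
\noindent\textit{Proof}. See Appendix \ref{pf:upper}. \hfill$\Box$

\medskip
The second theorem is our main result. It shows that neither bound can be improved.

\begin{theorem}\label{thm:lower}
Fix $d,m\ge1$, the sets $\cA_1,\dots,\cA_p$, and $\varepsilon\in(0,1)$. There are an $m$-variate LGCP block model satisfying Assumptions \ref{as:pos} and \ref{as:mon}, whose latent covariances are finite sums of exponentials and are affine in $\btheta$, and a range for CL, such that the following hold.
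\begin{itemize}
\item[(i)] For every $\mu$ with a shared weight, and so for every $(w,C,R)$ in (\ref{eq:U}),
\begin{equation}\label{eq:lower}
\sum_{l=1}^p\frac{N_l\,\Sigma^{\CL}_{ll}}{\Sigma_{ll}(\mu)}\le1+\varepsilon
\qquad\text{and}\qquad
\det\Sigma(\mu)\ge(1-\varepsilon)\,p^p\prod_{l=1}^pN_l\Sigma^{\CL}_{ll}.
\end{equation}
\item[(ii)] If $w\equiv1$ in (\ref{eq:U}), then $\Sigma_{ll}(\mu)\ge\varepsilon^{-1}\Sigma^{\CL}_{ll}$ for all $l$, $C$ and $R$.
\end{itemize}
\end{theorem}
\noindent\textit{Proof}. See Appendix \ref{pf:lower}. \hfill$\Box$

\medskip
The factors $pN_l$ make the sum in (\ref{eq:lower}) equal to one, so none of them can be lowered while the others are kept. Since $\prod_l\Sigma^{\CL}_{ll}\ge\det\Sigma^{\CL}$, the determinant criterion in the example exceeds that of CL by a factor of at least $(1-\varepsilon)p^p\prod_lN_l$. Taking $p=1$ in the two theorems gives the following.

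\begin{corollary}
Consider all one-parameter $m$-variate block models that satisfy Assumptions \ref{as:pos} and \ref{as:mon}, together with all ranges for CL. The infimum over these is
\[
\inf\ \sup_{w,C,R}\ \frac{\Sigma^{\CL}}{\Sigma(\mu)}=\frac2{m(m+1)} .
\]
Its value is the same over the LGCPs in this class. If $w\equiv1$ is imposed, it is zero.
\end{corollary}

\begin{remark}[Joint and separate fits]
Take $p=m$ and let $\cA_l$ consist of the $l$th diagonal entry. The proof of Theorem \ref{thm:lower} then uses only the marginal covariances, so the cross-covariances may be set to zero. Separate univariate MC fits can approximate $\mu^{\CL}$. Thus the best joint fit of $m$ independent patterns can have, for at least one parameter, nearly $m$ times the variance of a separate MC fit.
\end{remark}

\section{Practical considerations}\label{sec:practice}

\subsection{Using several weight functions}

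Let $p=1$ and $1\le k\le N$. Suppose that (\ref{eq:U}) may use $k$ weight functions, each entry being assigned to one of them. Then the constant in the corollary becomes exactly $k/N$. For the guarantee, retain the $k$ entries of largest $\Delta_1$-mass in Step 2 of Appendix \ref{pf:upper} (all of them if $N_1\le k$). Give each its own weight, and let the other powers tend to zero. For sharpness, apply Proposition \ref{prop:example}(i) to each group of entries and use the resulting bound $\sum_ae_a\le k(1+\varepsilon)$ in Appendix \ref{pf:lower}. In the worst case, each additional weight function recovers the information in one more entry.

\subsection{A choice that needs no tuning}

At low intensity, a large loss relative to CL is unavoidable only when the clustering is strong or nonmonotone. For an LGCP with nonnegative, nonincreasing covariances, the number $V$ below is the largest latent variance.

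\begin{proposition}\label{prop:fixed}
Consider a block model that satisfies Assumption \ref{as:mon}, in which every $g_a$ is nonincreasing with values in $[1,e^V]$. Thin the process independently with retention probability $\rho$. Use $c_a\equiv1/2$ and $w(h)=h^{-1}\one_{\{h\ge1/R\}}$, with the same range $R$ for MC and CL. Then, for any $m$ and any intensities of the types,
\[
\limsup_{R\to\infty}\ \lim_{\rho\to0}\ \Sigma_{ll}(\mu)/\Sigma^{\CL}_{ll}\le2+V/2,\qquad l=1,\dots,p .
\]
\end{proposition}
\noindent\textit{Proof}. See Appendix \ref{pf:fixed}. \hfill$\Box$

\section{The extremal LGCP model}\label{sec:example}

The idea is to make the functions $\log Q_a$ increase in turn, each remaining nearly constant while another grows. To use one entry, the weight has to be spread over the distances at which that entry grows. For any other entry, all of this weight falls on a narrow range of values of $\log Q_a$, where it adds much noise and little information. Powers can shield one entry from another, but over many rounds they can only divide a single entry's worth of information among them.

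\subsection{The covariance functions}

Put $\vartheta_i=\pi+2^{-i}$. For $a=\{i,j\}$, let
\[
P_a(s)=\cos(s-\vartheta_i)+\cos(s-\vartheta_j).
\]
On $[0,2\pi]$ this function has its only maximum at $(\vartheta_i+\vartheta_j)/2$. These $N$ points are distinct, by uniqueness of binary expansions. Surround them by disjoint open intervals $O_a\subset(\pi,3\pi/2)$. Fix $\kappa\in(0,1/2]$ so small that, for all $a$,
\begin{equation}\label{eq:gap}
P_a\le\max P_a-8\pi\kappa\quad\text{on }[0,2\pi]\setminus O_a .
\end{equation}
For $0<\eta<\kappa/(2m)$, define
\[
Y_a(s)=P_a(s)+n_a\kappa s,\qquad A_a(s)=d-\eta Y_a'(s).
\]
We have $|Y_a'|\le3$ and $|Y_a''|\le2$. In particular, the symmetric matrix $A(s)=[A_{\{i,j\}}(s)]$ has positive elements. It is also positive definite. Indeed, for $\bm b\ne\bm 0$, put $\bar b=\sum_ib_i$ and $\tilde b=\sum_ib_i\sin(s-\vartheta_i)$. Since $d-2\eta\kappa\ge1/2$ and $\tilde b^2\le m\|\bm b\|^2$,
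\[
\bm b^\top A(s)\bm b=(d-2\eta\kappa)\bar b^2+2\eta\bar b\tilde b+\eta\kappa\|\bm b\|^2\ge(\eta\kappa-2m\eta^2)\|\bm b\|^2>0 .
\]
For positive integers $T$ and $M$, let $n_*=\lceil2\pi(T+1)M\rceil$ and
\begin{equation}\label{eq:Gamma}
\Gamma_a(r)=\sum_{x=1}^{n_*}A_a(x/M)\exp(-re^{-x}).
\end{equation}
This is the covariance of a linear combination of independent Gaussian fields with exponential covariances, the construction also used by \citet{waa16} and \citet{zyjc}. Let $Q_a$ and $t_a$ belong to the LGCP with covariance (\ref{eq:Gamma}) and unit intensities.

\subsection{The parameters}

Put $h_k=\exp\{2\pi(k+1)M\}$ for $k=0,\dots,T$. Define
\begin{equation}\label{eq:psi}
\chi_a(r)=\frac{\one_{\{r\le h_T\}}}{t_a(r\vee h_0)^{1/2}},\qquad
\widetilde\psi_a(r)=\sum_{x=1}^{n_*}\{\chi_a(e^x)-\chi_a(e^{x+1})\}\exp(-re^{-x}),
\end{equation}
and $\psi_a=\widetilde\psi_a/\|\widetilde\psi_a\|_a$. The model is
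\begin{equation}\label{eq:model}
\Gamma_a(r;\btheta)=\Gamma_a(r)+\theta_l\psi_a(r),\qquad a\in\cA_l,
\end{equation}
with the other entries unchanged, the intensities held at one, and $\btheta_0=\bm0$. For $\btheta$ in a small cube $\Theta$, the coefficient matrix of each exponential stays positive definite with positive elements. The coefficients in (\ref{eq:psi}) are nonnegative, so $\psi_a$ is positive and decreasing. Integrable covariances give integrable cumulants \citep[Lemma D.1(i)]{zyjc}. Thus (\ref{eq:model}) is a block model that satisfies both assumptions and has $\|\psi_a\|_a=1$.

\begin{proposition}\label{prop:example}
For every $\varepsilon>0$, one can choose $T$, $\eta$ and $M$ so that, in the model (\ref{eq:model}),
\begin{itemize}
\item[(i)] $\sum_{a\in\cA}e_a(\mu)\le1+\varepsilon$ for all measures of the form (\ref{eq:shared}) with $\|f_a\|_a<\infty$;
\item[(ii)] $\sum_{a\in\cA}e_a(\mu)\le\varepsilon$ if, in addition, $w\equiv1$, $c_a>0$ and $J_a=(0,R]$ for all $a$.
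\end{itemize}
\end{proposition}
\noindent\textit{Proof}. See Appendix \ref{pf:example}. \hfill$\Box$

\section{Concluding remarks and discussions}

For block models satisfying Assumptions \ref{as:pos} and \ref{as:mon}, we have found the exact worst-case loss of the optimally tuned contrast (\ref{eq:U}) relative to CL. The loss comes from sharing the weight function. A finer search over powers and ranges cannot remove it, whereas entry-specific weights do.

Both theorems concern asymptotic covariances in the worst case. The controls in Theorem \ref{thm:upper} involve extreme powers and are not meant for small samples. The example in Theorem \ref{thm:lower} has many spatial scales, a low intensity and a large latent variance, and Proposition \ref{prop:fixed} explains why the variance must be large. The sharp dependence of the loss on that variance remains open. Theorem \ref{thm:upper} also does not cover entries that involve several parameters, such as an unknown variance together with an unknown range, or models that violate Assumption \ref{as:pos}.

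\appendix

\section{The leading part of the asymptotic covariance matrix}

Let $\Sigma^\circ(\mu)$ be the diagonal matrix with elements
\begin{equation}\label{eq:circ}
\Sigma^\circ_{ll}(\mu)=2\sum_{a\in\cA_l}\|f_a\|_a^2\Big/\Bigl(\sum_{a\in\cA_l}\langle f_a,\psi_a\rangle_a\Bigr)^2 .
\end{equation}
Let $\Sigma^{(\rho)}(\mu)$ be the covariance matrix after independent thinning with retention probability $\rho$. Norms always refer to the unthinned process.

\begin{lemma}\label{lem:lead}
(i) If the measures $\mu_a$ are finite, then $\rho^2\Sigma^{(\rho)}(\mu)\to\Sigma^\circ(\mu)$ as $\rho\to0$.
(ii) For a Cox process satisfying Assumption \ref{as:pos}, the matrix $\rho^2\Sigma^{(\rho)}(\mu)-\Sigma^\circ(\mu)$ is nonnegative definite for all $\mu$ and $\rho\in(0,1]$.
\end{lemma}

\noindent\textit{Proof}. Since $\dot Q_a(h)=\int_0^h\psi_a\,dQ_a$, Fubini's theorem gives $B_l=\sum_{a\in\cA_l}\langle f_a,\psi_a\rangle_a$. Likewise, the first term of (\ref{eq:sigma}) contributes $2\one_{\{k=l\}}\sum_{a\in\cA_l}\|f_a\|_a^2$ to $S_{kl}$. Thinning multiplies $B_l$ by $\rho^2$ and the three terms of (\ref{eq:sigma}) by $\rho^2$, $\rho^3$ and $\rho^4$. This proves (i).

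For a Cox process with driving measure $\Lambda$, put $G_{a,h}(\xi)=\int\phi_{a,h}(\xi,\cdot)\,d\Lambda$, all integrals being over the window. The integrals that define $\sigma^{(3)}$ and $\sigma^{(4)}$ equal
\[
\mathbb E\int G_{a,s}G_{b,h}\,d\Lambda
\qquad\text{and}\qquad
\mathrm{Cov}\Bigl(\int G_{a,s}\,d\Lambda,\int G_{b,h}\,d\Lambda\Bigr).
\]
Hence $\sigma^{(3)}$ and $\sigma^{(4)}$ are continuous nonnegative definite kernels, which proves (ii) for finite measures. In general, restrict each $\mu_a$ to $[r,\infty)$, where it is finite because $B_l<\infty$, and use monotone convergence as $r\downarrow0$. \hfill$\Box$

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

\textit{Step 1: smoothing.} Restricting each $\mu^*_a$ to $[r,\infty)$ for small $r$ changes $B_l$ and $S_{ll}$ arbitrarily little. So does mollifying the restrictions, because $\dot Q_a$ and $\sigma_{ab}$ are continuous. We may therefore assume that all $\mu_a^*$ have bounded densities supported in some $[r_0,R]$ with $r_0>0$.

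\textit{Step 2: the value of a restriction.} Multiplying the measures of one block by a constant does not change $\Sigma$. We may thus assume that $B_l=S_{ll}=G_l$, where $G_l=1/\Sigma_{ll}(\mu^*)$. Let $\Omega_l=\cA_l\times[r_0,R]$. For Borel sets $E,E'\subset\Omega_l$, let $B(E)$ and $S(E,E')$ be the expressions (\ref{eq:BS}) for $\mu^*$, with sums and integrals restricted to $E$ and $E\times E'$. Then
\[
\Delta_l(E)=2B(E)-S(E,\Omega_l)
\]
is a signed measure without atoms and of total mass $G_l$. Since $\sigma_{ab}\ge0$, any $E$ with $\Delta_l(E)>0$ satisfies
\begin{equation}\label{eq:value}
\frac{B(E)^2}{S(E,E)}\ge2B(E)-S(E,E)\ge\Delta_l(E).
\end{equation}
The left side is the reciprocal of the variance obtained by restricting $\mu^*$ to $E$. Choose $a(l)\in\cA_l$ with $\Delta_l(\{a(l)\}\times[r_0,R])\ge G_l/N_l$. Call $\Delta_l(\{a(l)\}\times I)$ the value of the interval $I$ to $l$.

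\textit{Step 3: dividing the distances.} We use the moving-knife procedure of \citet{ds61}. Move a point to the right from $r_0$, and stop as soon as the interval behind it has value $G_l/(pN_l)$ to some $l$. Assign that interval to $l$, and repeat from the stopping point with the remaining indices. An interval that has been cut off has value at most $G_l/(pN_l)$ to each remaining $l$. After $j<p$ cuts, the rest therefore has value at least $(p-j)G_l/(pN_l)$ to each of them, so the next cut exists.

Relabel the blocks from left to right and shrink the intervals slightly. We obtain disjoint compact intervals $I_1<\dots<I_p$, where the value of $I_l$ to $l$ exceeds $G_l/\{(1+\varepsilon)pN_l\}$. Let $v_l$ be the density of $\mu^*_{a(l)}$ restricted to $I_l$. By (\ref{eq:value}), the family with densities $v_l$ on the entries $a(l)$, and zero elsewhere, satisfies (\ref{eq:upper}) strictly.

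\textit{Step 4: choosing the controls.} Take $q_1=1$. For $l\ge2$, let $q_l$ be the value of $Q_{a(l)}$ at a point strictly between $I_{l-1}$ and $I_l$. Writing $c_l$ for $c_{a(l)}$, put
\[
w=\sum_{l=1}^pw_l,\qquad w_l=\frac{v_l}{\dot Q_{a(l)}}\Bigl(\frac{q_l}{Q_{a(l)}}\Bigr)^{2c_l-2}.
\]
Up to a positive constant, the density of $\mu_{a(l)}$ in (\ref{eq:MC}) is
\[
v_l+\sum_{k\ne l}\mathrm{err}_{lk},\qquad
\mathrm{err}_{lk}=w_k\,\dot Q_{a(l)}\Bigl(\frac{Q_{a(l)}}{q_l}\Bigr)^{2c_l-2}.
\]
Set $c_1=1$ and suppose that $c_1,\dots,c_{l-1}$ are fixed. Since $Q_{a(l)}$ is strictly increasing, letting $c_l\to\infty$ sends $w_l$ to zero uniformly, and sends $(Q_{a(l)}/q_l)^{2c_l-2}$ to zero uniformly on $I_1\cup\dots\cup I_{l-1}$. Hence $\mathrm{err}_{kl}$ and $\mathrm{err}_{lk}$ tend to zero uniformly for all $k<l$. Choosing $c_2,\dots,c_p$ in turn makes all errors as small as we wish.

Finally, with $w$ fixed, let the power of every other entry tend to zero. Because of the factor $c_a^2$, its density in (\ref{eq:MC}) tends to zero uniformly. The quantities (\ref{eq:BS}) are continuous under uniform convergence of densities on $[r_0,R]$, so (\ref{eq:upper}) follows. Hadamard's inequality gives the bound on the determinant. \hfill$\Box$

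\subsection{Proof of Proposition \ref{prop:example}}\label{pf:example}

We choose the constants in this order: a small $\delta\le1/4$, depending on $\varepsilon$ and $N$; an integer $T\ge4N^2/\delta^2$; a small $\eta\le1/T$; and a large $M\ge1/\eta$. The constants $K_1,K_2$ and those implied by $O(\cdot)$ depend only on $d$.

\textit{Step 1: the size of $Q_a$.} For every real $y$,
\[
\sum_{x\in\mathbb Z}\bigl|\exp(-e^{y-x})-\one_{\{x>y\}}\bigr|\le\sum_{j\ge0}\{e^{-j}+\exp(-e^j)\}\le3 .
\]
On $[0,n_*]$, the function $x\mapsto A_a(x/M)$ is bounded by $d+1$ and has total variation at most $2\eta n_*/M=O(1)$. For $0\le y\le n_*$, it follows that
\begin{align*}
\Gamma_a(e^y)&=\int_y^{n_*}A_a(x/M)\,dx+O(1)\\
&=(n_*-y)d-\eta M\{Y_a(n_*/M)-Y_a(y/M)\}+O(1).
\end{align*}
For $y<0$ we have $\Gamma_a(e^y)=\Gamma_a(1)+O(1)$. The derivative $q_a(y)$ of $y\mapsto Q_a(e^y)$ is proportional to $\exp\{yd+\Gamma_a(e^y)\}$. Hence, for some $Z_a>0$,
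\[
q_a(y)=Z_a\exp\{\eta MY_a(y/M)+O(1)\}\quad(0\le y\le n_*),\qquad Q_a(1)=O\{q_a(0)\}.
\]
The function $y\mapsto\eta MY_a(y/M)$ is $3\eta$-Lipschitz. Integrating $q_a$ over $[y-1/\eta,y]$ therefore gives $q_a(y)\le K_1\eta\,Q_a(e^y)$ for $1/\eta\le y\le n_*$. In particular,
\begin{equation}\label{eq:slow}
0\le hQ_a'(h)/Q_a(h)\le\beta:=K_1\eta,\qquad h\in H:=[h_0,h_T].
\end{equation}
We take $\eta$ so small that $\beta\le\delta/8$.

Let $Y_a^*(s)=\max_{[0,s]}Y_a$. Bound $Q_a(e^y)$ above by using the largest value of the exponent on $[0,y]$. Bound it below by integrating over a unit subinterval that contains a maximizer. This gives
\begin{equation}\label{eq:record}
\log\{Q_a(e^y)/Z_a\}=\eta MY_a^*(y/M)+O(\log n_*),\qquad e^y\in H .
\end{equation}

\textit{Step 2: the entries grow in turn.} Let $y_a=\max_{[0,2\pi]}Y_a$, so that $y_a\ge\max P_a$. The maximum of $Y_a$ on $[2\pi k,2\pi(k+1)]$ is $y_a+2\pi kn_a\kappa$. On the part of this interval outside $O_a+2\pi k$, (\ref{eq:gap}) gives $Y_a\le y_a+2\pi(k-1)n_a\kappa$. Thus, for $k\ge1$, the function $(Y_a^*-y_a)/(2\pi n_a\kappa)$ equals $k-1$ on the part of the interval to the left of $O_a+2\pi k$, and equals $k$ on the part to the right. Define
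\begin{gather*}
L_a=2\pi n_a\kappa\eta M,\qquad
z_a(h)=\bigl[\log\{Q_a(h)/Z_a\}-\eta My_a\bigr]/L_a,\\
I_{k,a}=\{e^{Ms}:s\in O_a+2\pi k\},\qquad k=1,\dots,T.
\end{gather*}
Since $(\log n_*)/M\to0$, (\ref{eq:record}) shows that Condition (S) of Appendix \ref{sec:tech} holds for large $M$. It also follows that
\begin{equation}\label{eq:chinorm}
\|\chi_a\|_a^2=1+\log\{t_a(h_T)/t_a(h_0)\}\ge(T-2\delta)L_a\ge(1-\delta)TL_a .
\end{equation}

\textit{Step 3: $\widetilde\psi_a$ is close to $\chi_a$.} The sum in (\ref{eq:psi}) is unchanged if it is extended to all integers. Let $\Xi$ be a standard exponential variable. Since $\exp(-re^{-x})=P\{x\ge\log(r/\Xi)\}$, the sum telescopes to
\[
\widetilde\psi_a(r)=\mathbb E\,\chi_a(re^\zeta),\qquad
\zeta=\lceil\log(r/\Xi)\rceil-\log r\in[-\log\Xi,\,1-\log\Xi].
\]
We have $\mathbb Ee^{|\zeta|/2}\le e^{1/2}\,\mathbb E(\Xi^{1/2}+\Xi^{-1/2})<5$. By convexity, $\mathbb Ee^{\beta|\zeta|/2}-1\le4\beta$. By (\ref{eq:slow}), $\log\chi_a$ is a $(\beta/2)$-Lipschitz function of $\log r$ on $(0,h_T]$. Moreover, $P(\zeta\le0)\ge e^{-e}>1/16$ and $P(re^\zeta>h_T)\le er/h_T$. As $\chi_a$ is nonincreasing, we obtain for $r\le h_T$
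\begin{equation}\label{eq:compare}
\frac1{16}\le\frac{\widetilde\psi_a(r)}{\chi_a(r)}\le2,\qquad
|\widetilde\psi_a(r)-\chi_a(r)|\le\chi_a(r)\Bigl(4\beta+\frac{er}{h_T}\Bigr).
\end{equation}
Only terms with $e^x\le h_T$ occur in (\ref{eq:psi}). Hence $\widetilde\psi_a(r)\le2t_a(h_T)^{-1/2}e^{1-r/h_T}$ for $r>h_T$.

Because $g_a$ is nonincreasing, $rt_a'(r)/t_a(r)\le d$ for all $r$, and so $t_a(r)\le t_a(h_T)(r/h_T)^d$ for $r>h_T$. Together with $\chi_a^2\le1/t_a$, this shows that both $\int_0^{h_T}\chi_a^2(r/h_T)^2\,dt_a$ and $\int_{h_T}^\infty\widetilde\psi_a^2\,dt_a$ are $O(1)$. By (\ref{eq:chinorm}), for large $M$,
\begin{equation}\label{eq:L2}
\|\widetilde\psi_a-\chi_a\|_a\le4\beta\|\chi_a\|_a+K_2\le\delta\|\chi_a\|_a
\qquad\text{and}\qquad 3\le\delta\|\chi_a\|_a .
\end{equation}

\textit{Step 4: reduction to the lemmas.} Fix an entry with $\mu_a\ne0$. Put $\iota_h=t_a(h)^{-1/2}\one_{[0,h]}$ and $\nu_a(dh)=t_a(h)^{1/2}\mu_a(dh)$. Then
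\[
f_a=\int\iota_h\,\nu_a(dh),\qquad
\langle\iota_h,\iota_{h'}\rangle_a=\exp\{-L_a|z_a(h)-z_a(h')|/2\}.
\]
Thus $\|f_a\|_a^2$ is the energy $\mathcal E_a$ in (\ref{eq:energy}). Let $\fm_a$ be the normalized measure defined there.

For $h\in H$ we have $\langle\iota_h,\chi_a\rangle_a=2-\{t_a(h_0)/t_a(h)\}^{1/2}\in[1,2]$. This inner product equals $\langle\iota_h,\iota_{h_0}\rangle_a$ for $h<h_0$, and is at most $2\langle\iota_h,\iota_{h_T}\rangle_a$ for $h>h_T$. Since each $\iota_h$ has norm one,
\[
\langle f_a,\chi_a\rangle_a\le2\nu_a(H)+3\|f_a\|_a .
\]
Combining this with (\ref{eq:chinorm}) and (\ref{eq:L2}) gives
\begin{equation}\label{eq:ea}
e_a(\mu)^{1/2}\le(1-\delta)^{-2}\{\fm_a(H)+2\delta\}.
\end{equation}

Next, let $u_a(h)=\langle\iota_h,\widetilde\psi_a\rangle_a$. By (\ref{eq:compare}), $1/16\le u_a\le4$ on $H$. Also, $\dot Q_a$ is a constant multiple of $u_aQ_a^{1/2}$. Under (\ref{eq:shared}), the density of $\fm_a$ is therefore a constant multiple of
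\begin{equation}\label{eq:density}
u_a\,\one_{J_a}\,Q_a^{2c_a-1}\,w .
\end{equation}
Since $\log Q_a$ is affine in $z_a$, Lemma \ref{lem:share} applies. With (\ref{eq:ea}), it bounds $\sum_ae_a(\mu)$ by a number that depends only on $(N,\delta)$ and tends to one as $\delta\to0$. This proves (i).

\textit{Step 5: constant weight.} Let $w\equiv1$, $c_a>0$ and $J_a=(0,R]$. By (\ref{eq:density}), the density of $\fm_a$ with respect to $\log h$ is proportional to $u_a(h)\,hQ_a(h)^{2c_a-1}$ on $(0,R]$. By (\ref{eq:slow}), $hQ_a(h)^{2c_a-1}$ is nondecreasing on $H$. In the notation of Condition (S), the interval $e^{\pi M/2}I_{k,a}$ lies in $F_a\cap H_k$, because $O_a\subset(\pi,3\pi/2)$. Hence $\fm_a(I_{k,a})\le64\,\fm_a(F_a\cap H_k)$ whenever $h_k\le R$. At most one other interval $I_{k,a}$ carries mass. Lemma \ref{lem:cap} now gives
\[
\fm_a(H)\le65(12\delta)^{1/2}+(3/T)^{1/2}.
\]
By (\ref{eq:ea}), (ii) holds for small $\delta$. \hfill$\Box$

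\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Take the model of Proposition \ref{prop:example} with a small $\varepsilon'$ in place of $\varepsilon$, and thin it with retention probability $\rho$. The result is an LGCP with the same covariances and scores. Thinning changes each measure in (\ref{eq:MC}) or (\ref{eq:shared}) only by a constant factor, which does not affect $e_a$.

For CL with range $R$, (\ref{eq:circ}) equals $2/\sum_{a\in\cA_l}\|\psi_a\one_{[0,R]}\|_a^2$, which tends to $2/N_l$ as $R\to\infty$. By Lemma \ref{lem:lead}(i), we can fix first this range and then $\rho$ so that
\[
\rho^2N_l\Sigma^{\CL}_{ll}\le2(1+\varepsilon'),\qquad l=1,\dots,p .
\]
These choices do not depend on the controls of the MC estimator.

For any $\mu$, put $E_l=\sum_{a\in\cA_l}e_a(\mu)$. The Cauchy--Schwarz inequality gives $\Sigma^\circ_{ll}(\mu)\ge2/E_l$. By Lemma \ref{lem:lead}(ii), in the order of nonnegative definite matrices,
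\[
\Sigma^{(\rho)}(\mu)\succeq(1+\varepsilon')^{-1}\,\mathrm{Diag}\bigl(N_1\Sigma^{\CL}_{11}/E_1,\dots,N_p\Sigma^{\CL}_{pp}/E_p\bigr).
\]
For a shared weight, $\sum_lE_l\le1+\varepsilon'$, and hence $\prod_lE_l\le\{(1+\varepsilon')/p\}^p$. Comparing diagonal elements and determinants gives (i) for small $\varepsilon'$. If $w\equiv1$, then $E_l\le\varepsilon'$ for every $l$, which gives (ii). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:fixed}}\label{pf:fixed}

Define $\iota_h$ and $\nu_a$ as in Step 4 of Appendix \ref{pf:example}, and put $u_a(h)=\langle\iota_h,\psi_a\rangle_a$. Let $x=\log(h^d)$ and $\tau_a=\log t_a(h)$. For the stated controls, $\mu$ does not depend on $\rho$. Up to a factor common to all entries, $\nu_a=u_a\,dx$ on $1/R\le h\le R$. Hence $b_a:=\langle f_a,\psi_a\rangle_a=\int u_a^2\,dx$, the integral being over that range.

Let $\bar g_a(h)$ be the average of $g_a$ over the ball of radius $h$. It is nonincreasing with values in $[1,e^V]$, and $\tau_a-x-\log\bar g_a$ is constant. Thus $dx-d\tau_a$ is a nonnegative measure of mass at most $V$, and $\int e^{-|\tau_a-\tau|/2}\,dx\le4+V$ for every real $\tau$. The inequality $2u_a(h)u_a(h')\le u_a(h)^2+u_a(h')^2$ then gives $\|f_a\|_a^2\le(4+V)b_a$. Consequently,
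\[
\Sigma^\circ_{ll}(\mu)\le2(4+V)\Big/\sum_{a\in\cA_l}b_a .
\]
Regard $\psi_a$ as a function of $t=t_a(h)$. By Fubini's theorem and monotonicity,
\[
\lim_{R\to\infty}b_a\ge\int_0^\infty\Bigl(\frac1t\int_0^t\psi_a\Bigr)^2dt
=2\int_0^\infty\psi_a(t)\Bigl(\frac1t\int_0^t\psi_a\Bigr)dt\ge2\|\psi_a\|_a^2 .
\]
Since $\Sigma_{ll}^\circ(\mu^{\CL})\to2/\sum_{a\in\cA_l}\|\psi_a\|_a^2$, Lemma \ref{lem:lead}(i) completes the proof. \hfill$\Box$

\section{Technical lemmas}\label{sec:tech}

In this section $a$ runs over at most $N$ indices, $\delta\le1/4$ and $T\ge4N^2/\delta^2$. For $h_0<\dots<h_T$, we call $H_k=[h_{k-1},h_k]$ the $k$th \emph{round} and put $H=[h_0,h_T]$.

\medskip
\noindent\textbf{Condition (S).} The functions $z_a$ are continuous and increasing on $(0,\infty)$, and $L_a\ge1/\delta$. Each round $H_k$ contains pairwise disjoint open intervals $I_{k,a}$. Within $H_k$, we have $|z_a-(k-1)|\le\delta$ to the left of $I_{k,a}$ and $|z_a-k|\le\delta$ to the right of it. We write $F_a=H\setminus\bigcup_kI_{k,a}$.

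\medskip
In particular, $z_a(H_k)\subset[k-1-\delta,k+\delta]$. For a nonzero nonnegative measure $\nu_a$ of finite energy $\mathcal E_a$, define
\begin{equation}\label{eq:energy}
\mathcal E_a=\iint e^{-L_a|z_a(h)-z_a(h')|/2}\,\nu_a(dh)\,\nu_a(dh'),\qquad
\fm_a=\frac{2\nu_a}{(TL_a\mathcal E_a)^{1/2}} .
\end{equation}
The first lemma is the classical bound of mass by energy and capacity, written out for this kernel.

\begin{lemma}\label{lem:cap}
Assume (S). If $E$ is a Borel set and $z_a(E)$ is covered by $q$ intervals of total length $\ell$, then $\fm_a(E)^2\le(\ell+4q\delta)/T$. In particular, $\fm_a(F_a)^2\le12\delta$.
\end{lemma}

\noindent\textit{Proof}. Use the coordinate $\tau=L_az_a$. On an interval of length $s$, consider one quarter of Lebesgue measure plus an atom of mass $1/2$ at each end. Its integral against $e^{-|\tau-\cdot|/2}$ equals one for every $\tau$ in the interval, so its energy is $1+s/4$. The kernel is positive definite. By the Cauchy--Schwarz inequality, a measure on the interval therefore has squared mass at most $1+s/4$ times its energy.

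Split $E$ into $q$ disjoint pieces, one for each covering interval. The energies of the restrictions of $\nu_a$ to these pieces sum to at most $\mathcal E_a$, because the kernel is positive. A second use of the Cauchy--Schwarz inequality gives $\nu_a(E)^2\le(q+L_a\ell/4)\mathcal E_a$, which proves the first claim. For the second, cover $z_a(F_a)$ by $T+1\le2T$ intervals of length $2\delta$. \hfill$\Box$

\medskip
The second lemma shows that the entries compete for a shared weight. Its bound is uniform in the powers.

\begin{lemma}\label{lem:share}
Assume (S). Suppose that on $H$ each $\fm_a$ has density $u_a\one_{J_a}e^{v_a}w$. Here $w\ge0$ is common to all $a$, $J_a$ is an interval, $1/16\le u_a\le4$, and $v_a=\beta_a+\gamma_az_a$ for arbitrary real $\beta_a$ and $\gamma_a$. Then
\[
\Bigl\{\sum_a\fm_a(H)^2\Bigr\}^{1/2}\le(1+10N\delta)^{1/2}+64N^{3/2}(12\delta)^{1/2}.
\]
\end{lemma}

\noindent\textit{Proof}. Call a round \emph{exceptional} if it contains an endpoint of some $J_a$, or a point at which $v_a=v_b$ for a pair with
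\begin{equation}\label{eq:slopes}
|\gamma_a-\gamma_b|>\delta\max(|\gamma_a|,|\gamma_b|).
\end{equation}
If $v_a=v_b$ somewhere in $H_k$, then
\[
|\beta_a-\beta_b+(\gamma_a-\gamma_b)(k-1/2)|\le2\max(|\gamma_a|,|\gamma_b|).
\]
Under (\ref{eq:slopes}), this holds for at most $1+4/\delta$ values of $k$. The number of exceptional rounds is therefore at most $4N+\binom N2(1+4/\delta)\le4N^2/\delta\le\delta T$.

In any other round, each $J_a$ either contains the round or is disjoint from it. Call $a$ \emph{active} in the first case. The \emph{leader} at $h$ is the active index with the largest $v_a(h)$, ties being broken by a fixed order. Let $E_{k,a}$ be the set of points of $I_{k,a}$ at which $a$ leads. Let $\ell_{k,a}$ be the diameter of $z_a(E_{k,a})$, or zero if the set is empty. We claim that
\begin{equation}\label{eq:budget}
\sum_a\ell_{k,a}\le1+4\delta .
\end{equation}
Let $\mathcal L=\{a:E_{k,a}\ne\emptyset\}$. The claim is clear if $|\mathcal L|\le1$, so suppose otherwise. For distinct $a,b\in\mathcal L$, the continuous function $v_a-v_b$ has a zero in $H_k$, and so (\ref{eq:slopes}) fails. If one of the two slopes were zero, both would be. Then $v_a\equiv v_b$, and only one of the two indices could ever lead. Hence the slopes in $\mathcal L$ are nonzero and have a common sign, and their moduli lie in $[(1-\delta)\gamma,\gamma]$, where $\gamma=\max_{a\in\mathcal L}|\gamma_a|$.

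It follows that $v=\max_{a\in\mathcal L}v_a$ is monotone on $H_k$ and changes there by at most $\gamma(1+2\delta)$. Since $v=v_a$ on $E_{k,a}$, it changes by at least $(1-\delta)\gamma\ell_{k,a}$ on $I_{k,a}$. These intervals are disjoint, so $\sum_a\ell_{k,a}\le(1+2\delta)/(1-\delta)$. This proves (\ref{eq:budget}).

In exceptional rounds put $E_{k,a}=I_{k,a}$, so that $\ell_{k,a}\le2$. Let $E_a=\bigcup_kE_{k,a}$. Lemma \ref{lem:cap} with $q=T$ gives
\begin{equation}\label{eq:leaders}
\sum_a\fm_a(E_a)^2\le(1+4\delta)+2N\delta+4N\delta\le1+10N\delta .
\end{equation}

A point $h\in H\setminus(E_a\cup F_a)$ lies in $I_{k,a}$ for a round that is not exceptional. If $a$ is inactive there, the density of $\fm_a$ vanishes at $h$. Otherwise some $b\ne a$ leads at $h$. Then $h\in F_b$, and the density of $\fm_a$ at $h$ is at most $64$ times that of $\fm_b$. By Lemma \ref{lem:cap},
\[
\fm_a(H)\le\fm_a(E_a)+64\sum_b\fm_b(F_b)\le\fm_a(E_a)+64N(12\delta)^{1/2}.
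\]
Minkowski's inequality and (\ref{eq:leaders}) complete the proof. \hfill$\Box$

\end{document}
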